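# Drift-Free Timed-Automaton Traffic Models for Generic LTI Event-Triggered Control Systems with Typical Small Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite abstractions of event-triggered control systems contain every true sequence of sampling instants. They may also contain spurious sequences, and their timing errors accumulate. We remove both defects for $n$-dimensional LTI systems with relative-threshold triggering, under two restrictions. The closed-loop matrix must satisfy a generic spectral condition. The threshold must belong to a set of Lebesgue density one at zero, which contains all small thresholds if the spectrum is real. For every small $\epsilon$ we then construct a timed safety automaton with two clocks, real constants and $O(\epsilon^{-(n-1)})$ locations. It generates every true sequence, and every sequence it generates stays within $\epsilon$ of a true one, in absolute time, forever. Rational constants of $O(\log(L/\epsilon))$ bits give the same guarantee on all windows of $L$ samples. In this setting, every sound abstraction of the usual kind drifts linearly unless the inter-sample time is constant. For any loop with bounded inter-sample times, we also obtain quotients of size $O(\epsilon^{-(n-1)})$ that are accurate on windows of fixed length.

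## I. Introduction

An event-triggered controller transmits a measurement only when the previous one has become too inaccurate [1]. This saves bandwidth, but the transmission instants are no longer known in advance. A scheduler for such loops therefore needs a model of their *traffic*, the set of all sequences of sampling instants.

Sharifi Kolarijani and Mazo [2] proposed such a model for linear time-invariant (LTI) systems. They divide the state space into cones and attach an interval of inter-sample times to each cone. Their main theorem states that the resulting quotient $\epsilon$-approximately simulates the loop, where $\epsilon$ is determined by the computed intervals. The quotient can be read as a timed automaton with one clock. This guarantee is one-sided, since a run of the model need not resemble any run of the loop. It also concerns single inter-sample times, so the uncertainty about the $k$-th instant can reach $k\epsilon$.

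The approach has been extended to periodic event-triggering [3], [4] and to nonlinear systems [5]. The strongest results on spurious runs concern periodic event-triggering. The $l$-complete models of Gleizer and Mazo [6] are exact on windows of $l$ samples. An exact bisimulation is available when the loop switches to periodic sampling near the origin [7]. Chen, Wang and Hu [8] characterize the feasible one-step transitions for a class of consensus systems.

A second line of work studies the dynamics of inter-sample times. Planar loops can show convergent or oscillatory sampling [9], [10]. In any dimension the traffic is generated by a map of projective space, which can be chaotic at large thresholds [11]. Even at small thresholds this map can act as an irrational rotation, a known obstacle for finite-state models [6, Example 2].

We strengthen the main theorem of [2] in three ways.

1. Our main result, Theorem 4, assumes a generic closed-loop matrix and a threshold in a set of density one at zero. It gives a two-clock automaton with real constants and $O(\epsilon^{-(n-1)})$ locations whose error is two-sided and at most $\epsilon$ on the sampling *instants*, over an infinite horizon. Complex eigenvalues, and hence quasi-periodic traffic, are allowed in every dimension.
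2. Theorem 3 gives quotients of the same order of size. They are accurate on windows of fixed length for every loop with bounded inter-sample times. For simple real nonzero eigenvalues and small thresholds, they are accurate on the whole sequence of inter-sample times.
3. Theorem 5 gives lower bounds at small thresholds, under nondegeneracy conditions stated there. Models of the type used in [2] necessarily drift, quasi-periodic traffic requires the second clock, and the exponent $n-1$ is generically optimal for two-sided models of that type.

The proof combines the persistence of normally hyperbolic manifolds [12], [13] with the local conjugacy theorem for circle maps [14]–[16] and a measure argument of Herman [17]. We then prove a shadowing lemma for summable errors, in the spirit of $L_p$-shadowing [18]. Our version allows neutral invariant circles and also controls elapsed time. A graded partition makes the errors summable at no extra cost in size. Finally, the phase of a rotation is stored in the difference of two clocks, a device familiar from undecidability proofs [19], [20]. Lyapunov functions have been used before to abstract flows by timed automata [21].

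Section II fixes the setting, Section III constructs the abstraction, and Section IV contains the main results. Section V treats an example and Section VI concludes. The three dynamical lemmas are proved in the Appendix.

## II. Preliminaries and Problem Setup

### A. Mathematical Preliminaries

We write $|x|$ for the Euclidean norm and $\mathbb P$ for the projective space of $\mathbb R^n$, with $n\ge2$. A set $\mathcal G\subset(0,\infty)$ has *density one at zero* if $\operatorname{Leb}(\mathcal G\cap(0,a))/a\to1$ as $a\to0$. A *schedule* is an infinite sequence of sampling instants starting at $t_0=0$.

**Definition 1 (Interval Model).** An interval model is a finite directed graph without sinks, with a set of initial vertices and a compact interval $H(m)$ at each vertex $m$. It generates the schedules with $t_{k+1}-t_k\in H(m_k)$ along some path $m_0,m_1,\dots$ from an initial vertex.

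**Definition 2 (Timed Safety Automaton [22]).** A timed safety automaton (TSA) has finitely many locations, edges and clocks. A run starts in an initial location with all clocks at zero. The clocks advance at unit rate while the invariant of the location holds. An edge may be taken when its guard holds, and may reset clocks to zero. Guards and invariants are conjunctions of comparisons of clocks with constants.

Each of our edges is either silent or labelled *sample*. A run with infinitely many samples generates the schedule formed by $0$ and the times of those samples. A TSA is *non-blocking* if every finite run extends to such a run. We distinguish real from rational constants, because reachability is decidable for the latter [23] but not, in general, for the former [20].

We use two classical results.

**Fact 1 (Persistence [12, Theorem 4.1], [13]).** Let $M$ be a compact $\nu$-normally hyperbolic invariant manifold of a smooth diffeomorphism $\Phi$. There is a neighbourhood $U$ of $M$ with the following property. For every diffeomorphism sufficiently $C^\nu$-close to $\Phi$, the maximal invariant set in $U$ is a $C^\nu$ graph over $M$. This graph tends to $M$ in $C^\nu$ as the diffeomorphism tends to $\Phi$.

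Let $\mathcal D_c$ be the set of $\rho\in\mathbb R$ with $\operatorname{dist}(q\rho,\mathbb Z)\ge c/q^2$ for all integers $q\ge1$. Its complement in a bounded interval has measure $O(c)$. Let $R_\rho$ be the rotation of $\mathbb R/\mathbb Z$ by $\rho$.

**Fact 2 (Local Conjugacy [14], [15]; see also [16, Section 2]).** There is an integer $\nu\ge6$ such that, for all $c,\eta>0$, some $\eta'>0$ has the following property. Every circle diffeomorphism with rotation number $\rho\in\mathcal D_c$ and $C^\nu$-distance at most $\eta'$ from $R_\rho$ equals $hR_\rho h^{-1}$, where $\|h-\mathrm{id}\|_{C^6}\le\eta$.

### B. LTI Event-Triggered Control System

As in [1], [2], the loop is
$$
\dot\xi(t)=A\xi(t)+BK\xi(t_k),\qquad
t_{k+1}=\min\{t>t_k:\ |\xi(t_k)-\xi(t)|^2\ge\alpha|\xi(t)|^2\},
$$
with threshold $\alpha>0$. Put $A_c=A+BK$ and $\sigma=\sqrt\alpha$. If $\xi(t_k)=x\ne0$, then $\xi(t_k+s)=\Lambda(s)x$, where
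$$
\Lambda(s)=I+s\Psi(s)A_c,\qquad \Psi(s)=\int_0^1e^{svA}\,dv .
$$
The inter-sample time $\tau(x)$ is the first positive root of
$$
s|\Psi(s)A_cx|=\sigma|\Lambda(s)x|. \tag{1}
$$
It depends only on the line $[x]$. At a root we have $\Lambda(s)x\neq0$, since otherwise (1) would read $|x|=0$. Thus, when $\tau$ is finite, the *sample map* $f[x]=[\Lambda(\tau(x))x]$ is defined on $\mathbb P$.

**Assumption 1.** The matrix $A_c$ is invertible, its eigenvalues are simple, and two distinct eigenvalues have the same real part only if they are conjugate.

This holds on an open set of matrices of full measure. Under this assumption, $s|\Psi(s)A_cx|/|\Lambda(s)x|$ is analytic with positive $s$-derivative near $\{0\}\times\mathbb P$. Hence $\tau$ and $f$ are jointly analytic in $(\sigma,x)$ near $\sigma=0$, and $f$ is a diffeomorphism there. In charts,
$$
\tau=\sigma w+O(\sigma^2),\qquad f=\mathrm{id}+\sigma X+O(\sigma^2),\qquad
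w[x]=\frac{|x|}{|A_cx|},\qquad X=wZ. \tag{2}
$$
Here $Z$ generates the flow $\psi^t[x]=[e^{tA_c}x]$. We denote the flow of $X$ by $\varphi^t$.

Write $\mathbb R^n=E_1\oplus\dots\oplus E_p$, where the $E_j$ are the invariant lines and planes belonging to the real parts $\mu_1<\dots<\mu_p$. Choose an inner product that makes them orthogonal and makes $e^{-\mu_jt}e^{tA_c}$ an isometry of $E_j$. The norm $\|\cdot\|$ and the distance on $\mathbb P$ refer to this product.

Each $\Omega_j=\mathbb P(E_j)$ is a zero or a closed orbit of $X$. It is hyperbolic because the differences $\mu_i-\mu_j$, $i\ne j$, are nonzero. We put
$$
\Omega=\bigcup_j\Omega_j,\qquad d(x)=\operatorname{dist}(x,\Omega).
$$
A closed orbit of period $T_j$ is parametrized by $\gamma_j(\theta)=\varphi^{\theta T_j}(\gamma_j(0))$, with $\theta\in\mathbb R/\mathbb Z$.

### C. Problem Statement

We allow all nonzero initial states. The true schedules of the system $\mathcal S=(\mathbb P,f,\tau)$ are then
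$$
t_k(x)=\sum_{i<k}\tau(f^ix),\qquad x\in\mathbb P .
$$

An interval model *$\epsilon$-approximately simulates* $\mathcal S$ if some relation between points and vertices has three properties. Every point is related to an initial vertex. If $x$ is related to $m$, every element of $H(m)$ is within $\epsilon$ of $\tau(x)$. In that case, $f(x)$ is also related to a successor of $m$.

The *power quotient* [2] of $\mathcal S$ by a finite partition is the interval model whose vertices, all initial, are the classes. It has $H(\mathcal R)=[\inf_{\mathcal R}\tau,\sup_{\mathcal R}\tau]$, and an edge $\mathcal R\to\mathcal R'$ whenever $f(\mathcal R)\cap\mathcal R'\ne\emptyset$. By the main theorem of [2], it $\epsilon$-approximately simulates $\mathcal S$ if its intervals have length at most $\epsilon$.

**Definition 3 (Soundness and Completeness).** A model is *sound* if it generates every true schedule. For $L\in\mathbb N\cup\{\infty\}$, it is *$(\epsilon,L)$-complete* if, for every schedule $t'$ that it generates and every index $a\ge0$, there is $x\in\mathbb P$ with
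$$
|t'_{a+k}-t'_a-t_k(x)|\le\epsilon\qquad\text{for all integers }0\le k\le L .
$$

**Problem 1.** Given $\epsilon>0$, find a small model that is sound and $(\epsilon,\infty)$-complete.

## III. Construction of the Abstraction

Assumption 1 holds throughout this section. We construct a finite graph of modes, nominal durations for its edges, and one real register that stores a phase.

### A. State Set

The first lemma describes the recurrent behaviour of the sample map.

**Lemma 1.** There is a set $\mathcal G$ of thresholds, of density one at zero, with the following property. For $\alpha\in\mathcal G$ there is a $C^2$ diffeomorphism $\Theta_\alpha$ of $\mathbb P$, tending to the identity in $C^2$ as $\alpha\to0$, such that after replacing $f$ by $\Theta_\alpha^{-1}f\Theta_\alpha$ and $\tau$ by $\tau\circ\Theta_\alpha$:

1. $f$ fixes each point $\Omega_j$, and on each circle $\Omega_j$ it satisfies $f(\gamma_j(\theta))=\gamma_j(\theta+\rho_j)$ with $\rho_j$ irrational;
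2. there are $\zeta,u\in C^2(\mathbb P)$, with $\zeta$ equal to a constant $\bar\tau_j$ on each $\Omega_j$, such that
$$
\tau=\zeta+u\circ f-u. \tag{3}
$$

If $A_c$ has real spectrum, $\mathcal G$ contains an interval $(0,\alpha_0)$.

*Proof.* See the Appendix. ∎

The change of coordinates does not alter the set of true schedules, and we use it from now on.

**Lemma 2.** Let $\alpha\in\mathcal G$ be sufficiently small and $\beta\in\{1,1/4\}$. There are $c>0$ and a $\beta$-Hölder function $W_\beta$ on $\mathbb P$, equal to $j-1$ on $\Omega_j$, such that
$$
W_\beta(f(x))-W_\beta(x)\ge c\,d(x)^\beta . \tag{4}
$$

*Proof.* See the Appendix. ∎

We intersect $\mathcal G$ with an interval $(0,\alpha_0)$ on which Lemma 2 and Lemma 4 below apply, and fix $\alpha\in\mathcal G$. Let $\delta=1/Q$, where $Q$ is a sufficiently large integer. The positive constants $C,c$ may change from line to line. They may depend on the loop, including $\alpha$, but not on $\delta$.

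Since $W_\beta$ is bounded, (4) gives
$$
\sum_{k\in\mathbb Z}d(f^kx)^\beta\le C\qquad\text{for all }x. \tag{5}
$$
Also $c\,d\le d\circ f\le C\,d$, because $f$ is bi-Lipschitz and preserves $\Omega$.

Let $U_j$ be the open $\delta$-neighbourhood of $\Omega_j$. The *core* $\mathcal C_j$ consists of the points whose forward and backward orbits both meet $U_j$, where each orbit includes the point itself. The *label* $\ell(x)$ is the largest $j$ such that the backward orbit of $x$ meets $U_j$. It exists by (5).

**Lemma 3.**

1. An orbit lies in $\mathcal C_j$ during a single interval of indices, possibly empty or infinite. The sum of its distances to $\Omega_j$ over that interval is at most $C\delta$.
2. We have $\ell\circ f\ge\ell$, and $\ell=j$ on $\mathcal C_j$. If $x\notin\mathcal C_j$ and $f(x)\in\mathcal C_j$, then $\ell(x)<j$.

*Proof.* Let $x_k=f^kx$. The indices with $x_k\in\mathcal C_j$ are those between two, possibly equal, visits to $U_j$, so they form an interval. If $x_a,x_b\in U_j$ and $a\le b$, then
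$$
c\sum_{a\le k<b}d(x_k)\le W_1(x_b)-W_1(x_a)\le C\delta .
$$
All these points are therefore $C\delta$-close to $\Omega$. Their nearest component remains $\Omega_j$, since $f$ is Lipschitz and preserves $\Omega_j$. This proves the first claim.

The inequality $\ell\circ f\ge\ell$ is immediate. The function $W_1$ does not decrease along orbits and is within $C\delta$ of $j-1$ on $U_j$. Hence no orbit passes from $U_i$ to $U_j$ with $i>j$, and $\ell=j$ on $\mathcal C_j$. Finally, suppose $x\notin\mathcal C_j$ and $f(x)\in\mathcal C_j$. The forward orbit of $x$ meets $U_j$, so its backward orbit does not. Thus $\ell(x)\neq j$, while $\ell(x)\le j$. ∎

In particular, the cores are disjoint and no orbit steps directly from one core to another.

Outside the cores we have $d\ge\delta$. Split this remaining set into shells $2^{-l-1}<d\le2^{-l}$, with $l\ge-1$. In each shell choose a maximal $\delta2^{-l/4}$-separated set, and assign each point of the shell to a nearest chosen point. Split the resulting cells according to $\ell$. We call the nonempty pieces *transit classes*. Each transit class $\mathcal R$ satisfies
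$$
\operatorname{diam}\mathcal R\le C\delta\,d(x)^{1/4}\qquad(x\in\mathcal R). \tag{6}
$$

To count them we may assume $\Omega\ne\mathbb P$. Every component of $\Omega$ then has codimension at least $(n-1)/2$. For a nonempty shell, $\delta2^{-l/4}\le2^{-l}$. Packing disjoint balls into $\{d\le2^{1-l}\}$ therefore bounds the number of classes by
$$
C\sum_{l\ge-1}\frac{2^{-l(n-1)/2}}{(\delta2^{-l/4})^{n-1}}\le C\delta^{-(n-1)}. \tag{7}
$$

There are three kinds of *modes*. Each mode $m$ has a region $\mathcal R_m$ and a representative $z_m\in\mathcal R_m$.

- Each transit class is a mode and is its own region. Its representative is arbitrary.
- Each point $\Omega_j$ gives one mode, with region $\mathcal C_j$ and representative $\Omega_j$.
- Each circle $\Omega_j$ gives $Q$ modes $m=(j,i)$, $i\in\mathbb Z/Q\mathbb Z$. Here $z_m=\gamma_j(i\delta)$ and $\mathcal R_m=\{x\in\mathcal C_j:\operatorname{dist}(x,z_m)\le C_*\delta\}$.

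The constant $C_*$ is fixed in the proof of Theorem 1. Every region has diameter at most $C\delta$ and a constant label.

### B. Output Map

We set $H(m)=[\inf_{\mathcal R_m}\tau,\sup_{\mathcal R_m}\tau]$. To control absolute time, we also give each edge $e:m\to m'$ the *nominal duration*
$$
D_e=\zeta(z_m)+u(z_{m'})-u(z_m).
$$
A path with edges $e_k:m_k\to m_{k+1}$ has *nominal instants* $\hat t_k=\sum_{i<k}D_{e_i}$. The terms containing $u$ telescope, so (3) gives
$$
\begin{aligned}
t_k(x)-(\hat t_{a+k}-\hat t_a)={}&\sum_{i<k}\big(\zeta(f^ix)-\zeta(z_{m_{a+i}})\big)\\
&+\big(u(f^kx)-u(z_{m_{a+k}})\big)-\big(u(x)-u(z_{m_a})\big).
\end{aligned} \tag{8}
$$

### C. Transition Relation

Each edge $e$ carries a guard $I_e\subset[0,\delta]$ and a shift $s_e$, which act on a register $r\in[0,\delta]$.

If at least one of $m,m'$ is a transit mode, we include $m\to m'$ exactly when $f(\mathcal R_m)\cap\mathcal R_{m'}\ne\emptyset$. Each point mode also has a self-loop. All these edges have guard $[0,\delta]$ and shift $0$.

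For a circle, write $\rho_j=q_j\delta+\lambda_j$ with $q_j\in\mathbb Z$ and $0\le\lambda_j<\delta$. We include the following edges for every $i$.

| Edge | Guard | Shift |
|---|---|---|
| $(j,i)\to(j,i+q_j)$ | $[0,\delta-\lambda_j]$ | $\lambda_j$ |
| $(j,i)\to(j,i+q_j+1)$ | $[\delta-\lambda_j,\delta]$ | $\lambda_j-\delta$ |

Either edge advances $i\delta+r$ by exactly $\rho_j$ modulo one.

The graph has $O(\delta^{-(n-1)})$ edges. Indeed, the image of a transit class meets boundedly many shells. By (6) and the separation of the chosen points, it meets boundedly many transit classes. Its image and preimage have diameter at most $C\delta$, so they also meet boundedly many regions of circle modes. The bound now follows from (7).

Every edge satisfies $\operatorname{dist}(f(z_m),z_{m'})\le C\delta$. Consequently,
$$
D_e=\tau(z_m)+O(\delta). \tag{9}
$$

An *execution* is a path with register values satisfying $r_0=0$, $r_k\in I_{e_k}$ and $r_{k+1}=r_k+s_{e_k}$.

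**Theorem 1 (Approximation of Orbits).** For every $x\in\mathbb P$ there is an infinite execution such that $f^kx\in\mathcal R_{m_k}$ and $|t_k(x)-\hat t_k|\le C\delta$ for all $k\ge0$.

*Proof.* Put $x_k=f^kx$. Outside the cores of circles, $x_k$ determines its mode. Consider a stay in the core of a circle $\Omega_j$, with first nonnegative index $a$. Let $\gamma_j(\theta_k)$ be the point of $\Omega_j$ nearest to $x_k$. Measuring distances in $\mathbb R/\mathbb Z$, we have
$$
|\theta_{k+1}-\theta_k-\rho_j|\le C\big(d(x_k)+d(x_{k+1})\big). \tag{10}
$$
By Lemma 3, $|\theta_k-\theta_a-(k-a)\rho_j|\le C\delta$ throughout the stay.

Choose $i_a$ with $|i_a\delta-\theta_a|\le\delta$ and follow enabled circle edges. Then
$$
i_k\delta+r_k=i_a\delta+r_a+(k-a)\rho_j \pmod 1.
$$
Hence $\operatorname{dist}(x_k,z_{m_k})\le C_*\delta$ for a constant $C_*$ that depends only on the loop. This fixes $C_*$. The edges to and from transit modes that the orbit requires exist by definition.

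It remains to bound (8) for the window starting at index $0$. In a transit mode the summand is at most $C\delta\,d(x_i)^{1/4}$ in absolute value. These terms total at most $C\delta$ by (5). In a core the summand is at most $Cd(x_i)$, since $\zeta$ is constant on $\Omega_j$. These terms total at most $C\delta$ by Lemma 3. The terms containing $u$ are $O(\delta)$. ∎

In particular the regions cover $\mathbb P$, so every transit mode has a successor. Every core mode has an enabled edge for each $r\in[0,\delta]$. Thus every finite execution extends to an infinite one.

For the converse we need a shadowing property that includes timing.

**Lemma 4.** For sufficiently small $\alpha\in\mathcal G$ there are $C,\Delta_0>0$ with the following property. If a sequence $(x_k)_{k\ge0}$ satisfies
$$
\Delta:=\sum_k\operatorname{dist}(f(x_k),x_{k+1})\le\Delta_0,
$$
then there is $x\in\mathbb P$ such that, for all $k$,
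$$
\operatorname{dist}(f^kx,x_k)\le C\Delta,\qquad
\Big|\sum_{i<k}\big(\zeta(f^ix)-\zeta(x_i)\big)\Big|\le C\Delta .
$$

*Proof.* See the Appendix. ∎

**Theorem 2 (Approximation of Executions).** Let $L\in\mathbb N\cup\{\infty\}$. Consider an infinite path and numbers $r_k\in[0,\delta]$ with
$$
|r_{k+1}-r_k-s_{e_k}|\le\delta/L,
$$
where $\delta/\infty=0$. For every $a\ge0$ there is $x\in\mathbb P$ such that, for all integers $0\le k\le L$,
$$
\operatorname{dist}(f^kx,z_{m_{a+k}})\le C\delta,\qquad |t_k(x)-(\hat t_{a+k}-\hat t_a)|\le C\delta .
$$
The constant does not depend on $L$.

*Proof.* Put $x_k=\gamma_j(i\delta+r_k)$ if $m_k=(j,i)$, and $x_k=z_{m_k}$ otherwise. Then $\operatorname{dist}(x_k,z_{m_k})\le C\delta$ and $\zeta(x_k)=\zeta(z_{m_k})$. We estimate the jumps $\operatorname{dist}(f(x_k),x_{k+1})$.

By Lemma 3, labels never decrease along the path, and they increase strictly on entering a core. The path therefore stays in each core at most once. It has at most $2p$ edges between core and transit modes, each with jump at most $C\delta$. It also has at most $p+1$ maximal stretches of transit modes.

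On an edge inside such a stretch, (6) and $d(x_k)\ge\delta$ give
$$
\operatorname{dist}(f(x_k),x_{k+1})\le C\delta\,d(x_k)^{1/4}\le C\delta^{1/4}d(x_k).
$$
By (4) and Hölder continuity,
$$
W_{1/4}(x_{k+1})-W_{1/4}(x_k)\ge(c-C\delta^{1/16})\,d(x_k)^{1/4}.
$$
For small $\delta$, the sum of $d(x_k)^{1/4}$ over a stretch is therefore bounded. The jumps in that stretch total at most $C\delta$.

An edge inside a core has jump at most $C\delta/L$. Hence the jumps in the window of $L$ edges starting at $a$ total at most $C\delta$. If $L$ is finite, continue this window by a true orbit. Lemma 4 and (8) give the result. ∎

## IV. Main Results

### A. Approximate Simulation and Its Converse

We first stay within the class of models used in [2].

**Theorem 3.**

1. Consider any loop whose inter-sample time is bounded, and any $L\in\mathbb N$. For every $\epsilon\in(0,1)$ there is a power quotient with at most $C_L\epsilon^{-(n-1)}$ classes that $\epsilon$-approximately simulates $\mathcal S$ and is sound and $(\epsilon,L)$-complete. The constant $C_L$ depends on the loop and on $L$.
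2. Suppose Assumption 1 holds, the spectrum of $A_c$ is real, and $\alpha$ is sufficiently small. For every sufficiently small $\epsilon$ there is a sound power quotient with at most $C\epsilon^{-(n-1)}$ classes that $\epsilon$-approximately simulates $\mathcal S$. For each schedule $t'$ of this quotient there is $x\in\mathbb P$ with
$$
\sup_{k\ge0}|t'_{k+1}-t'_k-\tau(f^kx)|\le\epsilon .
$$

*Proof.* Every power quotient is sound. For the first part we quantize the $l$-complete construction of [6]. Put $h=\epsilon/L$ and classify points by the word $(\lfloor\tau(f^ix)/h\rfloor)_{0\le i<L}$. All output intervals have length at most $h$.

Words joined by an edge overlap after a shift. Along a path, the first letters of $L$ consecutive classes therefore spell the word of the first class. Any point of that class reproduces the next $L$ inter-sample times within $h$ each. This proves completeness.

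By (1) and boundedness, the graphs of $\tau$ and $f$ are bounded subanalytic sets, even if $\tau$ is discontinuous. The image of $(\tau,\tau\circ f,\dots,\tau\circ f^{L-1})$ is thus bounded and subanalytic, of dimension at most $n-1$. By the uniformization theorem [24, Theorem 0.1], its closure is the analytic image of a compact manifold of dimension at most $n-1$. It therefore meets $O(h^{-(n-1)})$ grid cubes of side $h$.

In the second part there are no circles. The regions of Section III partition $\mathbb P$, and the mode graph is their power quotient. Every path is an execution with $r_k=0$. Apply Theorem 2 with $L=\infty$ and $\delta$ of order $\epsilon$, and use the Lipschitz continuity of $\tau$. ∎

### B. Timed-Automaton Representation

The following theorem is the main result. It bounds the error of the instants themselves and allows complex eigenvalues.

**Theorem 4.** Suppose Assumption 1 holds. There is a set $\mathcal G$ of thresholds, of density one at zero, that contains all sufficiently small thresholds if $A_c$ has real spectrum. For every $\alpha\in\mathcal G$ there are $C,\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$.

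1. There is a non-blocking TSA with real constants, two clocks and at most $C\epsilon^{-(n-1)}$ locations and edges that is sound and $(\epsilon,\infty)$-complete. One clock suffices if the spectrum is real. Its underlying mode graph $\epsilon$-approximately simulates $\mathcal S$.
2. For every $L\in\mathbb N$, there is a sound and $(\epsilon,L)$-complete TSA with the same locations, edges and clocks whose constants are rationals of $O(\log(L/\epsilon))$ bits.

*Proof.* By Theorem 1, we can choose an integer multiple $J$ of $\delta$, with $J\le C\delta$, that bounds the timing error in that theorem. By (9), $D_e>2J+\delta$ for small $\delta$.

The automaton has clocks $c_1,c_2$ and an initial location *start*. It has one location for each mode, and three locations for each edge $e:m\to m'$. Its invariants and edges are as follows.

| Location | Invariant | Guard | Action | Reset | Target |
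|---|---|---|---|---|---|
| start | $c_1\le J$ | $c_1\ge J$ | silent | $c_1,c_2$ | any mode |
| $m$ | $c_2\le0$ | $c_1\in I_e$ | silent | none | $(e,1)$ |
| $(e,1)$ | $c_1\le D_e$ | $c_1\ge D_e-2J$ | sample | none | $(e,2)$ |
| $(e,2)$ | $c_1\le D_e$ | $c_1\ge D_e$ | silent | $c_1$ | $(e,3)$ |
| $(e,3)$ | $c_2\le D_e+s_e$ | $c_2\ge D_e+s_e$ | silent | $c_2$ | $m'$ |

We claim that $m_k$ is entered at time $\hat t_k+J+r_k$, with $c_1=r_k$ and $c_2=0$. This holds for $k=0$. Given the claim for $k$, the guard at $m_k$ tests $r_k\in I_{e_k}$. The next sample can then occur at any time in
$$
[\hat t_{k+1}-J,\ \hat t_{k+1}+J].
$$
Clock $c_1$ is reset at $\hat t_{k+1}+J$, regardless of when that sample occurred. At this moment $c_2=D_{e_k}-r_k\le D_{e_k}+s_{e_k}$, so the next invariant holds. Clock $c_2$ is reset after a further delay of $r_k+s_{e_k}=r_{k+1}$. This proves the claim.

The generated schedules are thus exactly those with $t'_0=0$ and $|t'_k-\hat t_k|\le J$ for all $k$ along some execution. Theorem 1 gives soundness, and Theorem 2 gives $(C\delta,\infty)$-completeness. The automaton is non-blocking because finite executions extend.

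With all modes initial, the pairs $(f^kx,m_k)$ from Theorem 1 form a $C\delta$-approximate simulation relation to the mode graph. Choosing $Q=\lceil C/\epsilon\rceil$ with a sufficiently large $C$ gives the stated precision and size. For real spectrum the register is always zero. We can then omit $c_2$ and the locations $(e,3)$, and use the invariant $c_1\le0$ at the modes.

For the second part, round every lower bound down and every upper bound up to a multiple of $\delta/(2L)$. This only adds runs, so soundness is preserved. The constants are bounded and have denominator $2QL$.

In a run of the relaxed automaton, consecutive resets of $c_1$ are separated by $D_e$, and those of $c_2$ by $D_e+s_e$, each up to $\delta/(2L)$. The values $r_k$ of $c_1$ at the modes therefore satisfy the hypothesis of Theorem 2. Over $L$ steps, the resets of $c_1$ deviate from their nominal spacing by at most $\delta/2$ in total. Each sample lies within $2J+\delta$ of the corresponding reset. Theorem 2 now gives $(C\delta,L)$-completeness, with $C$ independent of $L$. ∎

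**Remark 1.** In the second part, the horizon affects only the number of digits of the constants. We do not claim that the relaxed automaton is non-blocking.

### C. Lower Bounds

**Theorem 5.** In the first two parts, let Assumption 1 hold and $\alpha\in\mathcal G$.

1. If $\tau$ is not constant, every sound interval model generates a schedule $t'$ such that $\liminf_k|t'_k-t_k(x)|/k>0$ for every $x\in\mathbb P$.
2. Suppose $\omega=\max_{\Omega_j}\tau-\min_{\Omega_j}\tau>0$ on some circle $\Omega_j$. For $\epsilon<\omega/4$, no one-clock TSA is both sound and $(\epsilon,\infty)$-complete, even with real constants and silent edges.
3. Let $A_c$ lie outside a certain null set, and let $\alpha$ be sufficiently small. There is $c>0$ such that, for small $\epsilon$, every sound and $(\epsilon,2n-2)$-complete interval model has at least $c\,\epsilon^{-(n-1)}$ vertices.

*Proof.* 1) By (5), every orbit converges to some $\Omega_j$. By (3), $t_k(x)/k$ then tends to $\bar\tau_j$.

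In the original coordinates $\tau$ is analytic and nonconstant, so its level sets are null. Since $f$ is a diffeomorphism, some orbit has inter-sample times that avoid all the one-point intervals of the model. A path generating its schedule contains a cycle whose intervals have positive length. Repeat this cycle forever, choosing inter-sample times whose mean differs from all of $\bar\tau_1,\dots,\bar\tau_p$.

2) Suppose such a TSA exists. Take a run that generates the schedule of a point of $\Omega_j$. If the clock is reset only finitely often, it eventually exceeds every constant. A later delay can then be lengthened arbitrarily, which contradicts completeness.

Otherwise, some location is entered with clock value zero infinitely often. Repeat forever a long segment between two such entries. The resulting inter-sample times are eventually periodic, say with period $q$. Since $\rho_j$ is irrational, we can choose the segment so that two of the periodic values differ by more than $4\epsilon$.

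Completeness provides an orbit that matches all these inter-sample times within $2\epsilon$. This orbit converges to some $\Omega_i$. If $\Omega_i$ is a circle, (5) and (10) show that $\theta_k-k\rho_i$ converges. In either case, along each residue class modulo $q$, the orbit accumulates at every point of $\Omega_i$. All periodic values are therefore within $2\epsilon$ of $\tau(y)$ for one fixed $y\in\Omega_i$, a contradiction.

3) We use the original coordinates and a fooling-set argument, as in automata theory. Put
$$
Y=(\tau,\tau\circ f,\dots,\tau\circ f^{n-2}),\qquad Y^-=Y\circ f^{-(n-1)}.
$$

We first show that the Jacobian of $Y$ is not identically zero. Apply the operator $g\mapsto(g\circ f-g)/\sigma$ repeatedly to $\tau/\sigma$. By (2) and joint analyticity, an invertible linear transform of $Y$ converges in $C^1$ to $(w,Xw,\dots,X^{n-2}w)$ as $\sigma\to0$. The Jacobian of this limit is analytic in $(A_c,x)$. It therefore suffices to find one matrix for which it is nonzero somewhere, for each sign of $\det A_c$.

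Take $A_c=\operatorname{diag}(\lambda_i)$ with distinct nonzero $|\lambda_i|$. In the variables $y_i=(x_i/x_n)^2$, $i<n$,
$$
w^2=\frac{1+\sum_i y_i}{\lambda_n^2+\sum_i\lambda_i^2y_i},\qquad
X=2w\sum_i(\lambda_i-\lambda_n)y_i\partial_i .
$$
At $y=0$ we have $\partial_iX^kw=(2w(\lambda_i-\lambda_n))^k\partial_iw$ and $\partial_iw\ne0$. This Vandermonde-type matrix is invertible. It remains invertible at nearby points with positive entries, where the $y_i$ are local coordinates on $\mathbb P$.

By analyticity and Sard's theorem, there is a regular point $y_0$ of $Y$ such that $Y^-(y_0)$ is a regular value of $Y^-$. The preimage under $Y^-$ of a small ball about this value consists of finitely many sheets, say $M$, each mapped bi-Lipschitz onto the ball. Choose a neighbourhood $U$ of $y_0$ that $Y^-$ maps into the concentric ball of half the radius. The set $Y(U)$ has positive volume.

For each $y\in U$, choose a path generating the schedule of $f^{-(n-1)}y$, and let $m(y)$ be its vertex of index $n-1$. If $m(y)=m(y')$, the two paths can be spliced. The model then generates a schedule whose first $2n-2$ inter-sample times are $(Y^-(y),Y(y'))$. Completeness gives a point $z$ with
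$$
Y^-(z)=Y^-(y)+O(\epsilon),\qquad Y(z)=Y(y')+O(\epsilon).
$$
Thus $z$ is within $C\epsilon$ of one of the $M$ preimages of $Y^-(y)$. Consequently $Y(y')$ lies in one of $M$ balls of radius $C\epsilon$ determined by $y$. Each vertex accounts for volume at most $C\epsilon^{n-1}$ of $Y(U)$, and the bound follows. ∎

**Remark 2.** For generic $A_c$ and small $\alpha$, the third part shows that the size in Theorem 3 has optimal order, provided $L\ge2n-2$ in its first part. It is not a lower bound on the number of locations of a two-clock automaton.

## V. Example

The example studied in [1], [2] has
$$
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
K=\begin{bmatrix}1&-4\end{bmatrix},\quad
A_c=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}.
$$
The eigenvalues of $A_c$ are $(-1\pm i\sqrt3)/2$. Assumption 1 holds, and $\Omega=\mathbb P$ is a single circle. The singular values of $A_c$ are $(\sqrt5\pm1)/2$, so $\max w-\min w=1$. By (2), the oscillation of $\tau$ is $\omega=\sqrt\alpha+O(\alpha)$.

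For small $\alpha\in\mathcal G$, Theorem 4 gives a two-clock automaton with $O(1/\epsilon)$ locations that tracks the sampling instants within $\epsilon$ forever. By Theorem 5, no sound one-clock automaton achieves this for $\epsilon<\omega/4$. Every conic quotient has a linearly drifting schedule, however fine its cones are. We do not claim that the value $\alpha=0.05$ used in [2] belongs to $\mathcal G$.

## VI. Conclusion

For generic LTI loops and thresholds in a set of density one at zero, the one-sided guarantee of [2] on single inter-sample times can be replaced by a two-sided guarantee on all sampling instants. Two clocks and $O(\epsilon^{-(n-1)})$ locations suffice, including for quasi-periodic traffic.

These are existence results. The set $\mathcal G$ and the constants are not given explicitly, and the regions need not be polyhedral. For thresholds outside $\mathcal G$, our positive results cover only finite windows. It remains to determine which of those thresholds admit drift-free models, and to turn the construction into a validated numerical procedure.

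## Appendix

**Proof of Lemma 1.** We write $f_\sigma$ for the sample map in the original coordinates and proceed in four steps.

*First: convergence and fixed points.* For every $\nu$,
$$
f_{t/N}^N(x)\longrightarrow\varphi^t(x)\qquad(N\to\infty) \tag{11}
$$
in $C^\nu$, jointly in $(t,x)$ on compact sets. Indeed, by (2), $(t,x)\mapsto(t,f_{th}(x))$ is a smooth one-step method with step $h=1/N$, consistent with the vector field $(0,tX)$. Its derivatives define consistent methods for the variational equations. The usual discrete Gronwall estimate therefore applies at each order.

In a chart around a point $\Omega_j$, the map $(f_\sigma(x)-x)/\sigma$ is smooth and equals $X$ at $\sigma=0$. Since $DX(\Omega_j)$ is invertible, $f_\sigma$ has a fixed point for every small $\sigma$ that tends to $\Omega_j$.

*Second: invariant circles.* Let $\Omega_j$ be a circle, and let $\nu$ be as in Fact 2. Put $t(s)=3/2+\sin s$. The torus $S^1\times\Omega_j$ is invariant under
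$$
(s,x)\mapsto(s,\varphi^{t(s)}(x)).
$$
Tangential derivatives of its positive and negative iterates grow at most linearly, whereas the normal rates are exponential. The torus is thus normally hyperbolic of every order.

By (11) and Fact 1, it persists for $(s,x)\mapsto(s,f^N_{t(s)/N}(x))$ when $N$ is large. If $n=2$, the torus is the whole space and this is immediate. Slicing it gives, for $t\in[1,2]$, embedded circles $\Gamma_{N,t}$ and circle diffeomorphisms $g_{N,t}$ with
$$
f^N_{t/N}\circ\Gamma_{N,t}=\Gamma_{N,t}\circ g_{N,t},\qquad
\Gamma_{N,t}\to\gamma_j,\qquad g_{N,t}(\theta)\to\theta+t/T_j .
$$
Both limits hold in $C^\nu$, jointly in $(t,\theta)$.

The map $(s,x)\mapsto(s,f_{t(s)/N}(x))$ is close to the identity and commutes with its $N$-th power. It sends the perturbed torus to a nearby invariant set of that power. By maximality, $f_{t/N}$ itself preserves each circle.

*Third: the measure of the good parameters.* Let $\varrho_N(t)$ be the rotation number of the above lift of $g_{N,t}$. It is continuous and tends uniformly to $t/T_j$. Fix a small $\eta>0$ and put
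$$
P_N=\{t\in[1,2]:\varrho_N(t)\in\mathcal D_\eta\}.
$$
For large $N$ and $t\in P_N$, Fact 2 gives a conjugacy $h_t$ with $\|h_t-\mathrm{id}\|_{C^6}\le\eta$.

Following Herman [17], we compare other parameters with $t$ in this conjugacy. For $t'\in[1,2]$ and large $N$,
$$
|\varrho_N(t')-\varrho_N(t)|
\le\|h_t^{-1}g_{N,t'}h_t-R_{\varrho_N(t)}\|_\infty
\le\frac{1/T_j+\eta}{1-\eta}\,|t'-t|.
$$
On the other hand, $\varrho_N(P_N)$ contains $\mathcal D_\eta\cap[\varrho_N(1),\varrho_N(2)]$, whose measure is at least $1/T_j-O(\eta)-o(1)$. Hence $\operatorname{Leb}P_N\ge1-O(\eta)-o(1)$.

Now let $\eta=\eta_N$ tend to zero sufficiently slowly, and intersect the sets $P_N$ obtained for the different circles. The intersections, still denoted $P_N$, have measure tending to one. Admit the values $\sigma=t/N$ with $N$ a large power of two and $t\in P_N\cap[1,2)$. They form a set of density one at zero, and so do their squares, which define $\mathcal G$. If there are no circles, admit every small $\sigma$.

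*Fourth: the coordinates and the function $u$.* For admitted $\sigma=t/N$, put $\gamma_{j,\sigma}=\Gamma_{N,t}\circ h_t$. These curves tend to $\gamma_j$ in $C^6$. In this parametrization $f_\sigma^N$ is an irrational rotation, and $f_\sigma$ commutes with it. The displacement of $f_\sigma$ is thus continuous and invariant under an irrational rotation, so it is a constant $\rho_j$. Since $N\rho_j=\varrho_N(t)$ modulo one, $\rho_j\in\mathcal D_{\eta_N/N}$.

The Fourier coefficients of $\tau\circ\gamma_{j,\sigma}$ are $O(|q|^{-6})$. Dividing those with $q\ne0$ by $e^{2\pi iq\rho_j}-1$ gives coefficients of order $|q|^{-4}$. They define a $C^2$ function $u_j$ with
$$
\tau(\gamma_{j,\sigma}(\theta))=\bar\tau_j+u_j(\theta+\rho_j)-u_j(\theta).
$$

Using fixed tubular neighbourhoods and cutoff functions, extend the small displacements of the points and circles to a diffeomorphism $\Theta_\alpha$. It tends to the identity in $C^2$, sends each point $\Omega_j$ to the corresponding fixed point, and satisfies $\Theta_\alpha\circ\gamma_j=\gamma_{j,\sigma}$. In the new coordinates, extend the $u_j$ to some $u\in C^2(\mathbb P)$ and define $\zeta$ by (3). ∎

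**Proof of Lemma 2.** Fix any $T>0$, and put
$$
N=\lfloor T/\sigma\rfloor,\qquad F=f^N,\qquad G=\varphi^T .
$$
Lift all maps to the unit sphere of $\|\cdot\|$, choosing the lift of $f$ near the identity. By (11) and Lemma 1, $\eta:=\|F-G\|_{C^2}$ tends to zero as $\alpha\to0$ in $\mathcal G$. The constants in the first two steps do not depend on $\alpha$. If $p=1$, then $d=0$ and the zero function works, so assume $p>1$.

*First: a Lyapunov function for $G$.* For $1\le i<p$, let $a_i(x)$ and $b_i(x)$ be the norms of the components of $x$ in $E_{i+1}\oplus\dots\oplus E_p$ and in $E_1\oplus\dots\oplus E_i$, respectively. Define
$$
v_i=\frac{a_i^\beta}{a_i^\beta+b_i^\beta},\qquad V_\beta=\sum_{i<p}v_i .
$$
The denominators lie in $[1,2]$. Thus $V_\beta$ is $\beta$-Hölder, and it equals $j-1$ on $\Omega_j$.

The map $G$ multiplies $a_i/b_i$ by at least a fixed factor greater than one. Therefore
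$$
v_i\circ G-v_i\ge c\,v_i(1-v_i)\ge c\,(a_ib_i)^\beta/4 .
$$
Choosing $i$ to separate the two largest components of $x$ gives $a_ib_i\ge c\,d(x)$. Hence $V_\beta\circ G-V_\beta\ge c\,d^\beta$.

*Second: passage to $F$.* We claim that
$$
|a_i(Fx)-a_i(Gx)|+|b_i(Fx)-b_i(Gx)|\le C\eta\,d(x).
$$
This is immediate when $d(x)$ exceeds a fixed small constant. Otherwise let $\Omega_j$ be nearest to $x$, and suppose $i\ge j$. The component of $F-G$ in $E_{i+1}\oplus\dots\oplus E_p$ is $C\eta$-Lipschitz and vanishes on $\Omega_j$. This gives the bound for $a_i$. Both values of $a_i$ are at most $1/2$, so the bound follows for $b_i=\sqrt{1-a_i^2}$. For $i<j$, exchange the roles of $a_i$ and $b_i$.

It follows that $|V_\beta\circ F-V_\beta\circ G|\le C\eta^\beta d^\beta$. For small $\eta$ we obtain
$$
V_\beta\circ F-V_\beta\ge c\,d^\beta . \tag{12}
$$

*Third: passage to $f$.* Put $W_\beta=N^{-1}\sum_{i<N}V_\beta\circ f^i$. Then $W_\beta\circ f-W_\beta=(V_\beta\circ F-V_\beta)/N$, which proves (4). ∎

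**Proof of Lemma 4.** We again work on the unit sphere. The constants in the first three steps do not depend on $\alpha$.

*First: a splitting for the limiting flow.* We show that every tangent vector $v$ at every point $x$ can be written as $v=v^s+v^u+aX(x)$, where
$$
|a|\le C\|v\|,\qquad
\|D\varphi^tv^s\|+\|D\varphi^{-t}v^u\|\le Ce^{-ct}\|v\|\quad(t\ge0). \tag{13}
$$

Identify the tangent space with $\mathbb R^n/\mathbb Rx$, so that $A_cx$ represents $Z(x)$. Choose $j$ such that the component $x_j\in E_j$ has norm at least $p^{-1/2}$. The space $E_j$ is spanned by $x_j$ and, if it is a plane, $A_cx_j$, with uniformly bounded coefficients. Subtracting multiples of $x$ and $A_cx$ therefore gives
$$
v=v^-+v^++a'Z(x),\qquad v^-\in\bigoplus_{i<j}E_i,\qquad v^+\in\bigoplus_{i>j}E_i,
$$
where $\|v^\pm\|$ and $|a'|$ are at most $C\|v\|$. For $t\ge0$,
$$
\|D\psi^tv^-\|\le\frac{\|e^{tA_c}v^-\|}{\|e^{tA_c}x\|}\le Ce^{-ct}\|v\|.
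$$

We have $\varphi^t(x)=\psi^\vartheta(x)$, where $t=\int_0^\vartheta(1/w)(\psi^sx)\,ds$. Differentiating in the direction $v^-$ gives
$$
D\varphi^tv^-=D\psi^\vartheta v^--\chi(\vartheta)X(\varphi^tx),\qquad
\chi(\vartheta)=\int_0^\vartheta D(1/w)\,D\psi^sv^-\,ds .
$$
The integral converges exponentially, and $\vartheta\ge t\min w$. Since $D\varphi^tX=X\circ\varphi^t$, the vector $v^s=v^-+\chi(\infty)X(x)$ has the required decay. Treating $v^+$ in backward time proves (13).

Fix $T$ such that $Ce^{-cT}\le1/4$ in (13). Use this $T$ to define $N,F,G,\eta$ as in the preceding proof.

*Second: approximate commutation.* On each circle of $\Omega$, both $F$ and $\varphi^b$ are rotations in the parameter $\theta$. Thus $DF\,X-X\circ F$ vanishes on $\Omega$. It is $C\eta$-Lipschitz, because the same expression for $G$ vanishes identically. Integrating the derivative of $s\mapsto\varphi^{b-s}F\varphi^s(x)$ gives
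$$
\|F\varphi^b(x)-\varphi^bF(x)\|\le C\eta|b|\,d(x)\qquad(|b|\le1). \tag{14}
$$

*Third: halving the total error.* Consider a sequence $(y_k)_{k\ge0}$ on the sphere. Put $e_0=0$ and $e_k=F(y_{k-1})-y_k$ for $k\ge1$, and suppose $S=\sum_k\|e_k\|$ is small. By (12) with $\beta=1$,
$$
\sum_kd(y_k)\le C(1+S)\le C. \tag{15}
$$

The normal component of $e_k$ at $y_k$ is $O(\|e_k\|^2)$. Split its tangential component by (13) as $e_k^s+e_k^u+a_kX(y_k)$. Define
$$
v_k=e_k^s-D(G^{-1})(y_{k+1})\,e^u_{k+1},\qquad
\tilde y_k=\frac{y_k+v_k}{\|y_k+v_k\|}.
$$
Then $\sum_k\|v_k\|\le CS$.

The point $G^{-1}(y_{k+1})$ is within $C(\eta+S)$ of $y_k$, and $F$ is $\eta$-close to $G$ in $C^2$. Taylor's formula therefore gives, for $k\ge1$,
$$
\begin{aligned}
F(\tilde y_{k-1})&=y_k+e_k^s+a_kX(y_k)+DG\,e^s_{k-1}+\mathcal E_k,\\
\varphi^{a_k}(\tilde y_k)&=y_k+e_k^s+a_kX(y_k)-D(G^{-1})\,e^u_{k+1}+\mathcal E'_k .
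\end{aligned}
$$
Both remainders have norm at most $C(\eta+S)(\|e_{k-1}\|+\|e_k\|+\|e_{k+1}\|)$. By the choice of $T$,
$$
\sum_{k\ge1}\|F(\tilde y_{k-1})-\varphi^{a_k}(\tilde y_k)\|\le\big(\tfrac14+C(\eta+S)\big)S. \tag{16}
$$

To remove the errors along the flow, put
$$
b_k=a_1+\dots+a_k,\qquad y'_k=\varphi^{b_k}(\tilde y_k).
$$
Here $b_0=0$ and $|b_k|\le CS$, so $\varphi^{b_k}$ is $(1+CS)$-Lipschitz. Moreover,
$$
\begin{aligned}
F(y'_{k-1})-y'_k={}&\big[F\varphi^{b_{k-1}}(\tilde y_{k-1})-\varphi^{b_{k-1}}F(\tilde y_{k-1})\big]\\
&+\big[\varphi^{b_{k-1}}F(\tilde y_{k-1})-\varphi^{b_{k-1}}\varphi^{a_k}(\tilde y_k)\big].
\end{aligned}
$$
By (14) and (15), the norms of the first brackets total at most $C\eta S$. By (16), those of the second total at most $(1+CS)(\tfrac14+C(\eta+S))S$. For sufficiently small $\eta$ and $S$, the new sequence has total error at most $S/2$. It also satisfies $\sup_k\|y'_k-y_k\|\le CS$.

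*Fourth: elapsed time.* From here on, constants may depend on $\alpha$. The function $\zeta_N=\sum_{i<N}\zeta\circ f^i$ is $C^2$ and constant on each $\Omega_j$. Its derivative along $X$ is therefore bounded by $Cd$. Hence
$$
\sum_k|\zeta_N(y'_k)-\zeta_N(y_k)|\le C\sum_k\big(\|v_k\|+|b_k|\,d(\tilde y_k)\big)\le CS .
$$
Iterate the third step. The total errors decrease geometrically, so the sequences converge uniformly to an orbit $(F^kx)$. Summing the estimates and applying Fatou's lemma gives
$$
\sup_k\|F^kx-y_k\|+\sum_k|\zeta_N(F^kx)-\zeta_N(y_k)|\le CS. \tag{17}
$$

Finally, lift the sequence $(x_k)$ of the lemma to the sphere, keeping its jumps small, and put $y_k=x_{Nk}$. Let $\Delta^{(k)}$ be the sum of its jumps between indices $Nk$ and $N(k+1)$. Then
$$
\|f^iy_k-x_{Nk+i}\|\le C\Delta^{(k)}\qquad(0\le i\le N).
$$
In particular $S\le C\Delta$, so (17) applies when $\Delta_0$ is small. Together with the last display, it gives $\operatorname{dist}(f^kx,x_k)\le C\Delta$ for all $k$.

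The same two estimates bound the difference of the sums of $\zeta$ over all complete blocks by $CS+C\sum_k\Delta^{(k)}\le C\Delta$. A final incomplete block has fewer than $N$ terms, each at most $C\Delta$. ∎
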